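# Decentralized finite-element Kalman filtering of diffusive fields with order-optimal interface traffic on tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many numbers must cross the interfaces between subdomains for a decentralized field estimator to match the centralized Kalman filter. The setting is a time-invariant finite-element model of self-adjoint diffusion, with white or Matérn-type process noise, fixed linear sensors, and processing nodes connected by a tree. We construct a filter that, under global detectability, is exponentially stable and has asymptotic error covariance at most $1+\varepsilon$ times the centralized one. It makes two sweeps of the tree per sample. A link whose cut contains $g$ degrees of freedom carries on average $O(g\log^2(1/\varepsilon))$ real scalars per sample. The constant depends only on the order of the time-stepping and noise models, and not on the mesh, the diffusivity, the sensors or the number of nodes. A matching worst-case lower bound holds for all linear protocols, already for the one-dimensional heat equation with point sensors. For two general linear Gaussian subsystems coupled by $g$ signals of bounded signal-to-noise ratio, the corresponding worst-case law is $\Theta(g/\varepsilon)$.

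## I. Introduction

A large temperature or concentration field can be monitored by assigning each part of the domain, with its sensors, to a separate processing node. For a deterministic boundary value problem, domain decomposition lets such nodes recover the global solution by exchanging only interface data [1]. For filtering this is far from clear. The Kalman gain is dense, and every sensor corrects the estimate everywhere.

Battistelli, Chisci, Forti, Selleri and Pelosi [2] proposed local finite-element (FE) Kalman filters coupled through the parallel Schwarz method. Their nodes exchange interface data and neglect cross-covariances. Stability is obtained under local observability and a condition on a covariance boosting factor, while closeness to the centralized filter is observed in simulation. Other partition-based estimators approximate the covariance in different ways [3], [4]. Exact decentralized implementations exist [5], [6], but their messages grow with the dimension of the state or of the measurements. For static estimation, the communication needed for exact fusion was studied in [7].

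Near-optimality has been proved in the dual control problem when the gain is truncated to a large neighborhood [8], [9]. Those bounds depend on stabilizability and regularity constants, which need not remain uniform when the mesh is refined or the sensors become sparse. Data-sparse representations of Riccati solutions [10], [11] and of filtering covariances [12], [13] address computation. To our knowledge, none of these works settles the question behind [2]: *does traffic proportional to the size of the interface suffice to match the centralized filter, and how does it grow with the accuracy?*

The present paper answers this question in three parts.

First, for time-invariant diffusion on a tree network, under assumptions A1 and A2 below, we give a filter that comes within a factor $1+\varepsilon$ of the centralized covariance. Its average traffic is $O(g\log^2(1/\varepsilon))$ scalars per sample on a link with $g$ interface degrees of freedom (Theorems 1 and 2). No local observability, overlap or weak coupling is needed, and no covariance matrix is formed. The bound contains no condition number.

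Second, this order cannot be improved in the worst case by any linear protocol, whatever its memory and number of rounds (Theorem 3). Thus, with a large budget of $b$ scalars per interface degree of freedom per sample, the best relative excess error that linear protocols can guarantee over this model class is $\exp(-\Theta(\sqrt b))$.

Third, proportionality to the interface persists for two arbitrary time-varying subsystems with bounded coupling signal-to-noise ratio, but the worst-case dependence on the accuracy becomes $1/\varepsilon$ (Theorem 4).

The construction uses three known tools: the reduction of a symmetric quadratic matrix equation to a scalar one (cf. [14]), rational approximation with geometrically spaced poles [15], [16], and substructuring [1]. Applied directly to the gain, they leave a dependence on the slowest time constant of the filter. We remove it by a multirate correction scheme, in which rare and very accurate corrections repair the errors of frequent and cheap ones. The resource counted is bandwidth. Unlike the controllers of [8], [9], our filter traverses the whole network at each sample.

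The paper is organized as follows. Section II states the problem and Section III analyzes the centralized filter. Section IV presents the distributed filter and its traffic, and Section V proves its stability and accuracy. Section VI gives the lower bound, Section VII treats general interconnections, and Section VIII concludes.

## II. Problem Formulation

Consider the equation $\partial x/\partial t-\nabla\cdot(\lambda\nabla x)=f$ on a bounded domain $\Omega$, with homogeneous Dirichlet, Neumann or Robin conditions. The diffusivity $\lambda$ is measurable, bounded and uniformly positive. A conforming FE discretization gives symmetric mass and stiffness matrices $M\succ0$ and $S\succeq0$.

Split $\Omega$ along element boundaries into subdomains $\Omega_1,\dots,\Omega_N$. Let $\Pi_m$ restrict a vector to the degrees of freedom in $\overline\Omega_m$. Then

$$M=\sum_m\Pi_m^TM_m\Pi_m,\qquad S=\sum_m\Pi_m^TS_m\Pi_m,\tag{1}$$

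where $M_m$ and $S_m$ are known to node $m$. Only these algebraic facts will be used. The sampled model is

$$x_k=Ax_{k-1}+u_k+w_k,\qquad y^m_k=C_m\Pi_mx_k+v^m_k .\tag{2}$$

The noises $w_k\sim\mathcal N(0,Q)$ and $v_k^m\sim\mathcal N(0,R_m)$, with $R_m\succ0$, and the Gaussian initial state are independent. Node $m$ knows $\Pi_mu_k$, $C_m$, $R_m$ and $y_k^m$. The matrices $C_m$ are arbitrary, and a node may have no sensors. We write $y_k$, $C$ and $R$ for the stacked quantities, and $Y^k$ for all measurements up to step $k$.

**A1.** With $K=M^{-1}S$, one has $A=\alpha(K)$ and $Q=\beta(K)M^{-1}$. Here $\alpha$ and $\beta$ are rational functions of degree at most $q$, with $q\ge1$. Both are finite and positive on $[0,\infty)$, and $\alpha\le1$ there.

Backward Euler with any step $\Delta$ and white forcing gives $\alpha(s)=(1+\Delta s)^{-1}$ and $\beta=\sigma^2\Delta\alpha^2$, so $q=2$. Taking $i$ such steps per sample gives $q=2i$. Multiplying $\beta$ by a negative integer power of $1+cs$, with $c>0$, gives the FE Matérn noises of [17]. The choice $Q=\sigma^2I$ in the simulations of [2] is not covered in general.

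The nodes are connected by a tree, which may also contain routers with empty subdomains. Removing a link $e$ splits the nodes into two groups. Let $\Gamma_e$ be the set of degrees of freedom that belong to subdomains in both groups, and let $g_e=|\Gamma_e|$. For a chain of strips, $\Gamma_e$ is the common boundary of two strips. For a star around a router, it is the interface of one subdomain.

A protocol is **linear** if each message is a real scalar that is an affine function of the measurements and messages held by its sender. The coefficients and the schedule must not depend on the data. Let $P_{k|k}$ be the centralized Kalman covariance. A protocol is **$\varepsilon$-accurate** if, for all sufficiently large $k$, every node $m$ estimates $\Pi_mx_k$ with error second moment at most $(1+\varepsilon)\Pi_mP_{k|k}\Pi_m^T$ in the positive semidefinite order. Throughout, $0<\varepsilon\le1/2$.

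## III. Centralized Finite Element Kalman Filter

Let $W=A^{-1}QA^{-T}=(\beta/\alpha^2)(K)M^{-1}$. Give the state space the inner product defined by $W^{-1}$, and the measurement space that defined by $R^{-1}$. In Sections III–V, norms, adjoints and covariances refer to these inner products, and $|v|_X^2=\langle v,Xv\rangle$.

By A1, $A$ is self-adjoint with $0\prec A\preceq I$. The process noise has covariance $A^2$ and the measurement noise has covariance $I$. In nodal coordinates, $C^*=WC^TR^{-1}$. Set $E=A^{-1}$.

**A2.** The pair $(A,C)$ is detectable, that is, $\ker(I-A)\cap\ker C=\{0\}$.

For a connected insulated body and $\alpha(s)<1$ for $s>0$, one temperature sensor anywhere suffices. By standard Kalman theory [18], the covariance recursion converges from every initial value to a matrix $P\succ0$ satisfying

$$P^{-1}=E(P+I)^{-1}E+C^*C.\tag{3}$$

The steady-state filter is

$$\hat x_k=A\hat x_{k-1}+u_k+L\nu_k,\qquad \nu_k=y_k-C(A\hat x_{k-1}+u_k),\qquad L=PC^*,$$

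and $F=A-LCA$ is Schur stable. Define

$$G=(I+P)^{-1},\qquad H=I+P^{-1},\qquad \Phi=H^{-1}E,\qquad \Lambda=I+CAG^{-1}AC^*.$$

Thus $AG^{-1}A$ is the predicted covariance and $\Lambda$ is the innovation covariance. Since $F=PEG$ and $GP=H^{-1}=\Phi A$, we have

$$G=I-\Phi A,\qquad GF=\Phi G,\qquad GL=\Phi AC^*.\tag{4}$$

The operator $\Phi$ is positive and self-adjoint for the inner product defined by $H$. It is similar to $F$, so its eigenvalues lie in $(0,1)$.

Equation (3) reads $H+EH^{-1}E=I+E^2+C^*C$. Multiplying by $A$ gives

$$\Phi+\Phi^{-1}-2I=U,\qquad U:=A\big[(E-I)^2+C^*C\big].\tag{5}$$

Hence $\Phi$ is a scalar function of an operator $U$ given directly by the model.

For $0<\eta\le1$, let $T_\eta=\eta(G+\eta I)^{-1}$. This operator selects the directions of large error variance.

**Lemma 1.** For all vectors $v$ and $r$ and all integers $s\ge0$:

1. $|v|_G\le|v|\le|v|_H$, $\;|(I-A)v|\le|v|_G$ and $|\Phi v|_H\le|v|$.
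2. $|CAv|_{\Lambda^{-1}}\le|v|_G$ and $|Fv|_{P^{-1}}\le|v|_G$. Moreover, $|Fv|_G^2\le(1-\|G^{-1}\|^{-1})|v|_G^2$.
3. $|Lr|_G\le2|r|_{\Lambda^{-1}}$ and $|T_\eta Lr|_G\le\sqrt2\,\eta^{1/4}|r|_{\Lambda^{-1}}$.
4. $|T_\eta v|_G\le\frac12\sqrt\eta\,|v|$ and $|T_\eta(F^s-I)v|_G\le2s\eta^{1/4}|v|_G$.

*Proof:* The covariance recursion, written as $H\mapsto I+E^2+C^*C-EH^{-1}E$, preserves the inequality $H\succeq E^2$. Its limit therefore satisfies that inequality. It follows that $G\succeq I-A^2\succeq(I-A)^2$ and $\Phi^*H\Phi=EH^{-1}E\preceq I$. Together with $G\preceq I\preceq H$, this proves part 1.

The first bound in part 2 follows from the definition of $\Lambda$. For the second, $P\preceq AG^{-1}A$ gives $F^*P^{-1}F=GEPEG\preceq G$. The third then follows from $G=H^{-1}P^{-1}$ and $H^{-1}=I-G$.

For part 3, use $L\Lambda L^*=AG^{-1}A-G^{-1}+I$. By duality, part 1 gives $|(I-A)\xi|_{G^{-1}}\le|\xi|$. Hence

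$$\langle\xi,L\Lambda L^*\xi\rangle\le(|\xi|_{G^{-1}}+|\xi|)^2-|\xi|^2_{G^{-1}}+|\xi|^2\le4|\xi|\,|\xi|_{G^{-1}} .$$

Let $\zeta$ be a unit vector. Taking $\xi=G^{1/2}\zeta$ gives the first bound. Taking $\xi=T_\eta G^{1/2}\zeta$ gives the second, because $\|T_\eta\|\le1$ and $\|T_\eta G^{1/2}\|\le\frac12\sqrt\eta$.

The last inequality is also the first claim of part 4. From $F-I=(A-I)-LCA$ we obtain

$$|T_\eta(F-I)v|_G\le\big(\tfrac12\sqrt\eta+\sqrt2\,\eta^{1/4}\big)|v|_G\le2\eta^{1/4}|v|_G .$$

Finally, write $F^s-I=(F-I)\sum_{i<s}F^i$ and use part 2. ∎

The next lemma approximates all powers of $\Phi$ with one set of poles, independent of the model. The pole placement is a simple variant of Newman's [15], and the interpolation formula is standard in Zolotarev-type estimates [16].

**Lemma 2.** Let $\ell\ge1$ and $D=(\ell+1)^2$. There are numbers $a_1,\dots,a_D>0$ and real coefficients $\rho_{s,i}$, depending only on $\ell$, such that the operators

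$$\Phi_s=\sum_{i=1}^D\rho_{s,i}\prod_{l=1}^i(U+a_lI)^{-1},\qquad s\ge1,\tag{6}$$

satisfy, with $\theta=48s2^{-\ell}$,

$$|(\Phi_s-\Phi^s)v|_H\le\theta|v|,\qquad |(\Phi_s-\Phi^s)AC^*r|_H\le2\theta|r|_{\Lambda^{-1}}.\tag{7}$$

*Proof:* Let $0<\varphi<1$, $u=\varphi+\varphi^{-1}-2$ and $z=2-2\cos\omega$. The sine series $\sum_{s\ge1}\varphi^s\sin s\omega=\sin\omega/(u+z)$ gives

$$\varphi^s=\frac2\pi\int_0^\pi\frac{\sin s\omega\,\sin\omega}{u+z}\,d\omega .$$

Put $B(z)=\prod_{i=-1}^{\ell}\big[(4^{-i}-z)/(4^{-i}+z)\big]^\ell$, and define

$$\psi_s(u)=\frac2\pi\int_0^\pi\frac{\sin s\omega\,\sin\omega}{u+z}\left[1-\frac{(1-z)B(z)B(u)}{1+u}\right]d\omega .$$

As a rational function of $u$, the bracket vanishes at $u=-z$ for almost every $z$. Thus $\psi_s$ is strictly proper, with denominator $(1+u)\prod_i(4^{-i}+u)^\ell$ of degree $D$. So $\Phi_s:=\psi_s(U)$ has the form (6).

We have $|B|\le1$ on $[0,\infty)$. On $[4^{-\ell},4]$ some $4^{-i}$ is within a factor two of $z$, so $|B(z)|\le3^{-\ell}$. The condition $z<4^{-\ell}$ implies $\omega\le\pi2^{-\ell-1}$. The mean of $|B(z)|$ over $\omega$ is therefore at most $2^{1-\ell}$.

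Using $|\sin s\omega\sin\omega|\le sz$, $\;z/(u+z)\le4/(u+4)$ and $|1-z|\le3$, we get

$$|\psi_s(u)-\varphi^s|\le\frac{48s2^{-\ell}}{(1+u)(4+u)}\le\theta\varphi^2 .$$

By (5), the spectral theorem in the $H$ inner product, and Lemma 1,

$$|(\Phi_s-\Phi^s)v|_H\le\theta|\Phi^2v|_H\le\theta|\Phi v|\le\theta|v| .$$

For $v=AC^*r$, identity (4) gives $|\Phi v|=|GLr|\le|Lr|_G\le2|r|_{\Lambda^{-1}}$. ∎

## IV. Distributed Finite Element Kalman Filter

Choose an integer $J\ge0$ with $2^J\ge2\|G^{-1}\|$. By Lemma 1,

$$|F^{2^J}v|_G\le\tfrac12|v|_G .\tag{8}$$

If $\|A\|<1$, it is enough to take $2^J\ge2/(1-\|A\|^2)$. Overestimating $J$ does not affect the traffic bound.

The **level** of step $k$ is the largest $j\le J$ such that $2^j$ divides $k$. Set

$$\gamma=\frac\varepsilon{60},\qquad\eta_{-1}=1,\qquad\eta_j=\eta_{j-1}\Big(\frac{\gamma}{66\cdot8^j}\Big)^4,\qquad\ell_j=\Big\lceil\log_2\frac{48\cdot2^j}{\eta_j^2}\Big\rceil .\tag{9}$$

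At level $j$ we use Lemma 2 with $\ell=\ell_j$. Then (7) holds with $\theta=\eta_j^2$ for all $s\le2^j$.

**Algorithm 1.** Start from any $\tilde x_0$. At a step $k$ of level $j$, let $I_k=\{k-2^j+1,\dots,k\}$ and proceed as follows.

1) **Prediction.** Set $\bar x_k=A\tilde x_{k-1}+u_k$ and $r_k=y_k-C\bar x_k$.

2) **Correction.** Find $c_k$ from
$$\big[(1+\eta_j)I-\Phi_1A\big]c_k=\sum_{t\in I_k}\Phi_{k-t+1}AC^*r_t-\sum_{t\in I_k\setminus\{k\}}(\Phi_{k-t}-\Phi_{k-t+1}A)c_t ,\tag{10}$$
and set $\tilde x_k=\bar x_k+c_k$.

3) **Output.** Set $\check x_k=\bar x_k+\Phi_1A(C^*r_k+c_k)$.

By (4) and (7), the operator on the left of (10) differs from $G+\eta_jI$ by at most $\eta_j^2$ in norm. It is therefore invertible, with inverse of norm at most $2/\eta_j$.

The first sum in (10) represents the correction that the centralized filter would make over the window $I_k$. The second subtracts the corrections already made. The shift $\eta_j$ postpones the directions of very large variance to a later step of higher level.

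### A. Implementation by interface elimination

Call a linear system in $f$ unknown FE fields $h$ **assembled** if it has the form

$$\sum_m\Pi_m^T\big(Z_m(\Pi_mh)-b_m\big)=0 .$$

Here the linear map $Z_m$ and the right-hand side $b_m$ are known to node $m$, and only $b_m$ depends on the data. The following lemma is substructuring, in a form that allows singular local problems.

**Lemma 3.** If an assembled system has a unique solution, every node can obtain $\Pi_mh$ in one upward and one downward sweep of the tree. At most $2fg_e$ scalars cross link $e$ in each direction.

*Proof:* Root the tree. For a link $e$, consider the fields on the subdomains below $e$ that satisfy the equations at all their degrees of freedom outside $\Gamma_e$. For each such field, record its values on $\Gamma_e$ and its residuals there, summed over the subdomains below $e$. These records form a nonempty affine subspace $\mathcal A_e\subset\mathbb R^{2fg_e}$, whose direction does not depend on the data.

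The node at the lower end of $e$ determines $\mathcal A_e$ from its own equations and the subspaces of its children. It sends the point of $\mathcal A_e$ of least norm. The root solves its equations and returns to each child the selected point of that child's subspace. Each child then does the same. The result solves the full system, and hence is its unique solution. ∎

The directions of the subspaces are computed off-line, once for each level, by the same upward sweep. A node handles only matrices associated with its own subdomain and its incident links.

### B. Interface traffic

**Theorem 1.** Under A1 and A2, Algorithm 1 is realized by a linear protocol with two sweeps of the tree per sample. Averaged over each period of $2^J$ samples, the number of scalars crossing link $e$ per sample is at most

$$c_0\,q\,g_e\log^2(1/\varepsilon),$$

where $c_0$ is an absolute constant.

*Proof:* Consider a step of level $j$ and let $D_j=(\ell_j+1)^2$. By (6), the right-hand side of (10) equals $h_1$, where $h_{D_j+1}=0$ and

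$$(U+a_iI)h_i=h_{i+1}+AC^*r_i'+Ac_i''-c_i',\qquad i=D_j,\dots,1 .$$

Here

$$r_i'=\sum_{t\in I_k}\rho_{k-t+1,i}\,r_t,\qquad c_i'=\sum_{t\in I_k\setminus\{k\}}\rho_{k-t,i}\,c_t,\qquad c_i''=\sum_{t\in I_k\setminus\{k\}}\rho_{k-t+1,i}\,c_t .$$

Each node accumulates its own components of these sums without communication. The term containing $r_k$ is a local function of $y_k$ and the unknown $\bar x_k$. The products $\Phi_1Ac_k$ and $\Phi_1A(C^*r_k+c_k)$ are represented by two more chains of length $D_j$.

The whole step is thus a uniquely solvable system involving $O(D_j)$ applications of $A$, $E$, $C$ and $C^*$. The relation $h'=Kh$ is the equation $Mh'=Sh$, which is assembled by (1). A rational function of $K$ of degree $O(q)$ is expressed by $O(q)$ such relations, with uniquely determined auxiliary fields. The same holds for $C^*=(\beta/\alpha^2)(K)M^{-1}C^TR^{-1}$, because $C^TR^{-1}$ is a sum of local contributions.

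The step is therefore one assembled system in $O(qD_j)$ fields. By Lemma 3, it costs $O(qD_jg_e)$ scalars on link $e$.

From (9), $\ell_j=O((j+1)^2\log(1/\varepsilon))$. At most a fraction $2^{-j}$ of the steps have level $j$. Since $\sum_j2^{-j}(j+1)^4$ is finite, the claim follows. ∎

**Remark 1.** The filter is periodic and has finite memory. Besides its elimination matrices, a node stores $O((J+1)^5\log^2(1/\varepsilon))$ vectors of local size. Memory and peak traffic therefore depend polylogarithmically on the model through $J$, while the bound on average traffic does not depend on $J$.

## V. Stability and Accuracy Analysis

For a random vector $v$ and $X\succ0$, write

$$[v]_X=\big\|X^{1/2}\,\mathbb E[vv^*]\,X^{1/2}\big\|^{1/2},\qquad [v]=[v]_I .$$

This quantity satisfies the triangle inequality. Every bound on a linear map in Lemmas 1 and 2 remains valid with these norms.

**Theorem 2.** Under A1 and A2, the error dynamics of Algorithm 1 is exponentially stable. For all sufficiently large $k$,

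$$\mathbb E\big[(x_k-\check x_k)(x_k-\check x_k)^*\big]\preceq(1+\varepsilon)P_{k|k}.\tag{11}$$

In particular, the protocol is $\varepsilon$-accurate.

*Proof:* Start the steady-state filter at $\hat x_0=\tilde x_0$, and put $d_k=\hat x_k-\tilde x_k$. Then

$$r_k=\nu_k+CAd_{k-1},\qquad d_k=Fd_{k-1}+Lr_k-c_k .\tag{12}$$

For a step $k$ of level $j$, let $n=2^j$ and define

$$c_k^\star=\sum_{t\in I_k}F^{k-t}Lr_t-\sum_{t\in I_k\setminus\{k\}}F^{k-t}c_t .$$

Iterating (12) gives

$$d_k=F^nd_{k-n}+c_k^\star-c_k .\tag{13}$$

By (4), replacing every $\Phi_s$ by $\Phi^s$ on the right of (10) gives exactly $Gc_k^\star$.

*Step 1: one period.* Shift time so that the period is $1\le k\le2^J$, allowing any $d_0$. Let

$$a=[d_0]_G+\max_{1\le t\le2^J}[\nu_t]_{\Lambda^{-1}} .$$

We prove by induction on $k$ that, at a step of level $j$,

$$[c_k^\star-c_k]_G\le\gamma2^{-j}a,\qquad[c_k]\le5a/\sqrt{\eta_j}.\tag{14}$$

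Assume (14) at all earlier steps of the period. Applying (13) along the binary expansion of $t$ uses each level at most once. Since $F$ is a contraction in the $G$ norm,

$$[d_t]_G\le[d_0]_G+2\gamma a\qquad(t<k).\tag{15}$$

By (12) and Lemma 1, it follows that

$$[r_t]_{\Lambda^{-1}}\le2a,\quad[Lr_t]_G\le4a\quad(t\le k),\qquad[d_t]_G\le2a,\quad[c_t]_G\le8a\quad(t<k).$$

Also $c_k^\star=Fd_{k-1}+Lr_k-F^nd_{k-n}$, so $[c_k^\star]_G\le8a$. Every step in $I_k\setminus\{k\}$ has level below $j$, so $[c_t]\le5a/\sqrt{\eta_{j-1}}$ at those steps.

Write $\eta=\eta_j$ and introduce

$$c^\circ=(G+\eta I)^{-1}Gc_k^\star=c_k^\star-T_\eta c_k^\star .$$

Since $\|(G+\eta I)^{-1}G^{1/2}\|\le1/(2\sqrt\eta)$, we have $[c^\circ]\le4a/\sqrt\eta$.

We first bound the part that is postponed. In each term of $c_k^\star$, write $F^s=I+(F^s-I)$ and apply parts 3 and 4 of Lemma 1. A term containing $r_t$ contributes at most $(3+8n)\eta^{1/4}a$ to $[T_\eta c_k^\star]_G$. A term containing $c_t$ contributes at most $\frac52\sqrt{\eta/\eta_{j-1}}\,a+16n\eta^{1/4}a$. Hence

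$$[c_k^\star-c^\circ]_G\le\Big(27n^2\eta^{1/4}+3n\sqrt{\eta/\eta_{j-1}}\Big)a .\tag{16}$$

We next bound the rational approximation error. By (7), the right-hand side of (10) differs from $Gc_k^\star$ by at most $n\eta^2(4a+10a/\sqrt\eta)$ in the norm $[\,\cdot\,]$. The operator on the left, applied to $c^\circ$, differs from $Gc_k^\star$ by at most $4a\eta^{3/2}$. Its inverse has norm at most $2/\eta$, so

$$[c_k-c^\circ]\le36n\sqrt\eta\,a .\tag{17}$$

Adding (16) and (17), and using (9), gives

$$[c_k^\star-c_k]_G\le66\cdot4^j(\eta_j/\eta_{j-1})^{1/4}a=\gamma2^{-j}a .$$

The right side of (17) is at most $a$, so $[c_k]\le5a/\sqrt\eta$. This proves (14), and (15) now holds throughout the period.

*Step 2: successive periods.* Equations (8), (13) and (14) yield

$$[d_{2^J}]_G\le(\tfrac12+\gamma)[d_0]_G+\gamma\max_t[\nu_t]_{\Lambda^{-1}} .\tag{18}$$

The same inequality holds in every period, because no window extends into the preceding one.

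The steady-state filter is stable, so $\limsup_t[\nu_t]_{\Lambda^{-1}}\le1$. By (18), the upper limit of $[d_k]_G$ along the ends of periods is at most $\gamma/(\frac12-\gamma)\le3\gamma$. Thus $a\le2$ in all late periods, and (15) gives

$$\limsup_k[d_k]_G\le7\gamma .\tag{19}$$

*Step 3: the output.* We have $\hat x_k-\bar x_k=d_k+c_k=Fd_{k-1}+Lr_k$. Multiplying by $H=I+P^{-1}$ gives

$$H(\hat x_k-\bar x_k)=d_k+c_k+P^{-1}Fd_{k-1}+C^*r_k .$$

Since $H^{-1}=\Phi A$ and $H^{-1}P^{-1}=G$, it follows that

$$\hat x_k-\check x_k=H^{-1}d_k+GFd_{k-1}+(\Phi-\Phi_1)A(C^*r_k+c_k).$$

The operators $P$, $G$ and $H$ commute, and $H^{-2}P^{-1}\preceq G\preceq I$ and $P^{-1}\preceq H$. Lemma 1, (7) and (14) therefore give

$$[\hat x_k-\check x_k]_{P^{-1}}\le[d_k]_G+[d_{k-1}]_G+9\eta_0a .\tag{20}$$

By (19), the upper limit of (20) is at most $15\gamma=\varepsilon/4$. Since $[x_k-\hat x_k]_{P^{-1}}\to1$,

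$$\limsup_k[x_k-\check x_k]_{P^{-1}}^2\le(1+\varepsilon/4)^2<1+\varepsilon .$$

Together with $P_{k|k}\to P$, this proves (11).

In the absence of noise, $x_k-\hat x_k$ and $\nu_k$ decay exponentially from any initial error. By (18), (15) and (20), so do $d_k$ and $x_k-\check x_k$. ∎

## VI. Lower Bound for the Heat Equation

The lower bound comes from the information in the newest measurements, which no earlier message can contain.

**Lemma 4.** Consider two nodes in a linear Gaussian model, where node 2 has no sensors. Suppose there is an $r$-dimensional space of linear functionals of its state at step $k$ on whose nonzero elements

$$\operatorname{Var}(\,\cdot\mid Y^{k-1})>(1+\varepsilon)\operatorname{Var}(\,\cdot\mid Y^k).$$

Then a linear protocol that is within a factor $1+\varepsilon$ of the centralized covariance at step $k$ delivers at least $r$ scalars to node 2 during that step.

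*Proof:* Give node 2 all of $Y^{k-1}$. If it receives fewer than $r$ scalars, some nonzero functional in the space is conditionally uncorrelated with all of them. Its conditional variance is unchanged, so the required accuracy is not reached. ∎

**Theorem 3.** There are absolute constants $c_1,\varepsilon_0>0$ with the following property. For every $g\ge1$ and $\varepsilon\le\varepsilon_0$, there is a two-node model satisfying A1 with $q=2$ and A2, with $g$ interface vertices, such that in every sufficiently late step:

1. every $\varepsilon$-accurate linear protocol sends at least $c_1g\log^2(1/\varepsilon)$ scalars;
2. every $\varepsilon$-accurate protocol with discrete messages, linear or not, sends messages of total entropy at least $c_1g\log^3(1/\varepsilon)$ bits.

The model is the heat equation on $g$ disjoint intervals, with linear elements and fixed point sensors.

*Proof:* We construct one interval and then take $g$ independent copies. Transposes and norms are Euclidean in this proof. Let $\ell$ be a large integer and $p=\lceil e^{2\ell}\rceil$.

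Take the interval $(-p-1,p+1)$ with Dirichlet conditions, unit mesh size and unit diffusivity. Then $M=\frac16\operatorname{tridiag}(1,4,1)$ and $S=\operatorname{tridiag}(-1,2,-1)$. Backward Euler with $\Delta=1/6$ gives $M+\Delta S=I$. With white forcing of suitable intensity, $A=Q=M$.

Node 1 owns the left half and node 2 the right half. Node 1 has a sensor of precision $b<1$ at vertex $0$, and sensors of precision $b^2$ at vertices $-1,\dots,-p$. Node 2 has none. The subscripts $-$ and $+$ denote the negative and positive vertices.

*Step 1: the predicted covariance.* The stationary prior covariance is

$$\Sigma=M(I-M^2)^{-1}=\tfrac12\big[(I-M)^{-1}-(I+M)^{-1}\big].$$

The inverse of a tridiagonal matrix has off-diagonal blocks of rank at most one, so $\operatorname{rank}\Sigma_{-+}\le2$. Also $\|(I-M)^{-1}\|=O(p^2)$.

After normalization by the sensor noise, the infinite past of the measurements has covariance operator $I+O(bp^4)$. The formula for Gaussian conditioning therefore gives the limiting predicted covariance

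$$\bar P=\Sigma-b\sum_{\tau\ge1}\chi_\tau\chi_\tau^T+O(b^2p^{10}),\qquad\chi_\tau=M^\tau\Sigma e_0 ,$$

where $e_0$ is the unit vector at vertex $0$. Each $\chi_\tau$ is even. Let $X$ have columns $(\chi_\tau)_+$, $\tau\ge1$. After reflecting the negative vertices,

$$\bar P_{-+}=\Sigma_{-+}-bXX^T+O(b^2p^{10}).\tag{21}$$

*Step 2: singular values of $X$.* For $0<z<1$, set $\zeta=6/(z+4+z^{-1})\in(0,1)$. Applying $X$ to the sequence $(\zeta^{\tau-1})_{\tau\ge1}$ gives the positive-vertex part of

$$M^2(I-M^2)^{-1}(I-\zeta M)^{-1}e_0 .$$

By partial fractions, this vector equals $-(1-\zeta^2)^{-1}(I-\zeta M)^{-1}e_0$ modulo the fixed two-dimensional span of $(I\pm M)^{-1}e_0$.

At vertices $i\ge0$, the vector $(I-\zeta M)^{-1}e_0$ is a multiple of $z^i-z^{2p+2-i}$. The multiplier is at least one, since the entry at vertex $0$ is at least one. The input sequence has norm $(1-\zeta^2)^{-1/2}$. Thus, modulo a fixed two-dimensional space, $X$ maps a vector of norm at most one to

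$$v(z)=(z^i-z^{2p+2-i})_{i=1}^p .$$

For $1\le j\le\ell^2$, choose $s_j=\frac12e^{-j/\ell}$ and $z_j=(1-s_j)/(1+s_j)\ge\frac13$. Let $B_j$ be the Blaschke product with zeros $z_l$, $l\ne j$. Its Taylor coefficients have Euclidean norm one. Moreover,

$$|B_j(z_j)|=\prod_{l\ne j}\frac{|s_j-s_l|}{s_j+s_l}\ge\prod_{i\ge1}\tanh^2\frac i{2\ell}\ge e^{-\pi^2\ell/2},$$

because $-\log\tanh$ is decreasing and has integral $\pi^2/8$ over $(0,\infty)$.

Pairing with these Taylor coefficients shows that, for any real $\xi_1,\dots,\xi_{\ell^2}$,

$$\Big\|\Big(\sum_l\xi_lz_l^i\Big)_{i\ge1}\Big\|\ge\tfrac13e^{-\pi^2\ell/2}\max_j|\xi_j| .$$

Since $z_j^p\le\exp(-e^\ell)$, the tails beyond $p$ and the reflected terms in $v(z_j)$ are negligible for large $\ell$. The matrix with columns $v(z_j)$ thus has least singular value at least $e^{-O(\ell)}$. Consequently, $X$ has at least $\ell^2-2$ singular values not smaller than $e^{-O(\ell)}$.

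*Step 3: the newest measurements.* Choose $b=e^{-c_2\ell}$, with $c_2$ a sufficiently large absolute constant. By (21), $\bar P_{-+}$ has at least $\ell^2-4$ singular values not smaller than $e^{-O(\ell)}$.

For a functional $\xi$ supported on the positive vertices, the newest measurements at the negative vertices reduce the limiting variance by

$$\xi^T\bar P_{+-}(\bar P_{--}+b^{-2}I)^{-1}\bar P_{-+}\xi\ge\tfrac12b^2|\bar P_{-+}\xi|^2 .$$

The variance itself is $O(p^2)|\xi|^2$. Hence, for an absolute constant $c_3$ and all large $k$,

$$\operatorname{Var}(\,\cdot\mid Y^{k-1})\ge(1+e^{-c_3\ell})\operatorname{Var}(\,\cdot\mid Y^k)\tag{22}$$

on a space of dimension $\ell^2-4$. With $g$ copies, the dimension is $r=g(\ell^2-4)$.

Take $\ell=\lfloor\log(1/\varepsilon)/(2c_3)\rfloor$, so that $e^{-c_3\ell}\ge\sqrt\varepsilon$. Lemma 4 proves part 1.

For part 2, choose a basis of this space in which the covariance given $Y^k$ is $I$. The change in the conditional mean from $Y^{k-1}$ to $Y^k$ is Gaussian and independent of $Y^{k-1}$. By (22), its covariance is at least $\sqrt\varepsilon I$.

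By orthogonality of the Kalman error, an $\varepsilon$-accurate node that is given $Y^{k-1}$ reproduces this change with error second moment at most $\varepsilon I$. The Gaussian entropy bound then requires at least $(r/2)\log_2(\sqrt\varepsilon/\varepsilon)$ bits of information in the messages of step $k$. ∎

Theorems 1–3 show that, for fixed $q\ge2$, the worst-case traffic of $\varepsilon$-accurate linear protocols is $\Theta(g\log^2(1/\varepsilon))$. In particular, no fixed multiple of the interface size suffices to reproduce the centralized filter exactly. We do not claim an upper bound in bits matching part 2.

## VII. General Interconnected Systems

We now drop A1, A2 and time invariance, and consider two subsystems

$$x^m_k=A^m_kx^m_{k-1}+B^m_kx^{3-m}_{k-1}+w^m_k,\qquad y_k^m=C_k^mx_k^m+v_k^m,\qquad m=1,2.\tag{23}$$

All noises and the two initial states are independent and Gaussian. Both nodes know the model, including the sensor schedule.

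**A3.** For all $k$ and $m$, $\operatorname{rank}B_k^m\le g$ and $\operatorname{Cov}(B^m_kx^{3-m}_{k-1})\preceq\kappa\operatorname{Cov}(w_k^m)$.

The proof below charges each message to the mutual information across the interface. Related arguments appear in area laws for lattice systems [19] and in online row sampling [20].

**Theorem 4.** Under A3, there is a linear protocol that keeps each node within a factor $1+\varepsilon$ of the centralized covariance of its own state at every step. In the first $k$ steps it sends at most

$$2kg\,\frac{\log(1+\kappa)}{\log(1+\varepsilon)}$$

scalars in each direction. Conversely, for every $g$ and $\varepsilon\le1/16$, there is a stable time-invariant model with $\kappa=1$ for which every $\varepsilon$-accurate linear protocol sends at least $g(\lfloor1/(8\varepsilon)\rfloor-1)$ scalars in every sufficiently late step.

*Proof:* We describe the messages from node 1 to node 2. Suppose that at step $t$ some functional $\xi^Tx_t^2$ has, given the information of node 2, more than $1+\varepsilon$ times its centralized variance. The estimate $\mathbb E[\xi^Tx_t^2\mid Y^t]$ is the sum of an affine function of $y^1_{\le t}$ and one of $y^2_{\le t}$. Node 1 sends the first summand, which brings the variance down to its centralized value. This is repeated until no such functional remains. The schedule depends only on covariances.

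Given the earlier messages and $y^2_{\le t}$, each message has mutual information at least $\frac12\log(1+\varepsilon)$ with $x_t^2$. By the chain rule and data processing, the number $n_k$ of messages up to step $k$ satisfies

$$\tfrac12n_k\log(1+\varepsilon)\le I\big(y^1_{\le k};\,x^2_{\le k},y^2_{\le k}\big)\le I\big(x^1_{\le k};\,x^2_{\le k}\big).$$

The two new states are independent given both pasts. The chain rule therefore gives

$$I(x^1_{\le k};x^2_{\le k})=\sum_{t=1}^k\sum_{m=1}^2I\big(x_t^m;\,x^{3-m}_{<t}\mid x^m_{<t}\big).$$

Each term is the information passed by a Gaussian channel of rank at most $g$ and signal-to-noise ratio at most $\kappa$. It is thus at most $\frac g2\log(1+\kappa)$, which proves the upper bound.

For the converse, let $p=\lfloor1/(8\varepsilon)\rfloor$. Subsystem 1 is a shift register of length $p$ fed by standard white noise $w_k$. Node 1 measures every cell with noise variance $p$. Subsystem 2 is an unobserved shift register of length $p-1$, fed by $w_{k-1}+w_k'$, where $w'$ is an independent standard white noise. Both start at zero, and A3 holds with $g=\kappa=1$.

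For large $k$, cell $i$ of subsystem 2 holds $w_{k-i}+w'_{k-i+1}$. The variable $w_{k-i}$ has been measured $i$ times before step $k$, and is measured once more at step $k$. The cells are conditionally independent, and the variance of cell $i$ falls from

$$1+\frac p{p+i}\qquad\text{to}\qquad1+\frac p{p+i+1}.$$

For $1\le i\le p-1$, the ratio exceeds $1+1/(8p)\ge1+\varepsilon$. Lemma 4, applied to $g$ independent copies, completes the proof. ∎

## VIII. Conclusions

For time-invariant diffusive FE models satisfying A1 and A2, traffic proportional to the interface is enough to approach the centralized Kalman filter on a tree network. The worst-case cost of accuracy $\varepsilon$ for linear protocols is $\Theta(\log^2(1/\varepsilon))$ scalars per interface degree of freedom per sample, for fixed $q\ge2$. The upper bound is uniform in the mesh, the coefficients, the sensors and the number of nodes. For two general subsystems with bounded coupling signal-to-noise ratio, the cost rises to $\Theta(1/\varepsilon)$.

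These results concern exact real arithmetic and average traffic. The constants in (9) are conservative, and the algorithm has not been tested numerically. It remains open whether the logarithmic law extends to process noise outside A1, and whether networks with cycles admit the same bound on each link in terms of the interface between its two endpoints.
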